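# Cross-Entropy Protects One Bit of Linear Structure in Language Model Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Saunshi, Malladi and Arora (2021) proved that a language model with nearly optimal cross-entropy solves natural classification tasks through a linear probe on its predicted probabilities. In practice, probes read the hidden features. This paper asks two questions: (1) How much can low cross-entropy alone guarantee about hidden features, on the most favorable language? (2) Which simple features already achieve whatever it guarantees?

For (1), we define the *erasure cost* of a task as the least excess cross-entropy of a model whose features are useless to a linear probe for that task. We prove that **in every language, the erasure costs of independent tasks sum to at most one bit**, and that this is sharp. So being within $\epsilon$ bits of optimal can certify at most $1/\epsilon$ independent tasks, whatever the vocabulary and prompts. For (2), we show that $\tilde O(1/\epsilon)$ principal components of a smoothed PMI matrix match the guarantee on every task that the pretraining distribution covers. We also find the corresponding capacity of probes on probabilities, which grows with the vocabulary, and show that fixed low-dimensional word embeddings can remove the limit.

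## 1 Introduction

The frozen features of one language model can solve many unrelated classification tasks. An appealing explanation is that the training objective forces this, because a model that lost one of the tasks would predict the next word less well.

Saunshi et al. (2021) made this precise for *natural tasks*, which are solved by a bounded linear function of the true next-word distribution. An $\epsilon$-optimal model solves them with $O(\sqrt\epsilon)$ additional loss, using its probabilities $p_{f(s)}$ or, under a span condition, its conditional mean features $\Phi p_{f(s)}$. To reach the hidden features $f(s)$ they assume a quadratic log-partition function. They observe that $f$ does better in experiments than the features their theory covers, and leave this unexplained.

One might hope to close the gap with a better assumption about language. We ask how much any such assumption could achieve. If the language could be designed to suit the tasks, how many tasks would every $\epsilon$-optimal model have to represent linearly? A word from a vocabulary of size $V$ can carry $\log_2V$ bits about its context, so one expects the answer to grow with $V$. It does not. The best language simply reveals one randomly chosen label per example.

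Section 2 defines erasure cost, and Section 3 explains why it is small. Section 4 presents our main results: the one-bit bound with its extremal language (Theorem 4.1), and a spectral bound for arbitrary tasks (Theorem 4.4). Section 5 treats prompts, probes on probabilities and narrow models.

### 1.1 Related work

**Guarantees for downstream tasks:** Wei et al. (2021) analyze probing and prompting for languages generated by hidden Markov models. Wu et al. (2023) identify low-probability words and the shift invariance of softmax as obstacles to transfer, and prove guarantees under conditions that remove them. Liu et al. (2023) show that models of equal pretraining loss can transfer differently, and Saunshi et al. (2022) make a similar point for contrastive learning. Our limit is quantitative and holds in every language.

**Identifiability:** Under a diversity condition, softmax models with identical predictions have linearly related features (Roeder et al., 2021). The work closest to ours is that of Nielsen et al. (2025, 2026). They construct pairs of models that are close in KL divergence but have dissimilar features, bound the dissimilarity in terms of the smallest predicted probability, and observe that distillation loses linearly decodable concepts. The idea that logits of unlikely words are cheap to change comes from this work and from Wu et al. Their counterexamples leave open that other languages protect many concepts. We rule this out and determine the optimum.

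**Concept erasure:** Our notion of a hidden task is linear guardedness (Ravfogel et al., 2023), which Belrose et al. (2023) characterize by equal class means. Nikoulina et al. (2021) show that removing information about a linguistic property must harm language modeling. We bound from above the total harm of linear removal.

**Divergence from exponential families:** Rauh (2011), continuing work of Ay (2002), reduces the maximal divergence from one exponential family to maximizing $\sum_x u(x)\log(|u(x)|/r(x))$ over a kernel. The case of a single group in Theorem 4.1 is essentially a consequence of his reduction. Our main inequality shows that the divergences from any number of such families share the same bit.

## 2 Language models, probes and erasure cost

Logarithms are natural, so one bit is $\log 2$. A *language* consists of a distribution $p_L$ with full support on a finite set $\mathcal S$ of contexts, and next-word distributions $p^*_s$ on $V$ words. We write $P(w)=\mathbb E_{p_L}p^*_s(w)$ for the unigram distribution and discard words with $P(w)=0$.

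A *softmax model* of width $d$ has features $f:\mathcal S\to\mathbb R^d$ and word embeddings $\phi_w$, the columns of $\Phi\in\mathbb R^{d\times V}$. It predicts $q_s(w)\propto\exp(f(s)^\top\phi_w)$. The *excess cross-entropy* of predictions $q$ is
$$\mathcal E=\mathbb E_{s\sim p_L}\mathrm{KL}(p^*_s\,\|\,q_s),$$
and a model is *$\epsilon$-optimal* if $\mathcal E\le\epsilon$.

A task $\mathcal T$ is a distribution $p_{\mathcal T}$ on $\mathcal S\times\{\pm1\}$. The loss of features $g$ on it is
$$\ell_{\mathcal T}(g)=\inf_{v,b}\ \mathbb E_{(s,y)\sim p_{\mathcal T}}\,\ell\big(y(v^\top g(s)+b)\big),$$
where $\ell$ is the hinge loss $(1-u)_+$ or the logistic loss $\log(1+e^{-u})$. The probe is chosen after the model and has no norm constraint.

**Definition 2.1.** Let $\mu$ be any distribution on $\mathcal S$. Labels $y_1,\dots,y_m:\mathcal S\to\{\pm1\}$ are *independent tasks* if under $\mu$ they are independent uniform signs. Features $f$ *hide* $y_j$ if $\mathbb E_\mu[y_jf]=0$. The *erasure cost* of $J\subseteq[m]$ is
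$$c(J)=\inf\{\mathcal E(f,\Phi): f\text{ hides }y_j\text{ for all }j\in J\},$$
where the infimum is over softmax models of any width. We write $c(j)$ for $c(\{j\})$.

If $f$ hides a task, Jensen's inequality gives $\ell_{\mathcal T}(f)=\ell(0)$, so no probe improves on the zero probe. Hence $\epsilon$-optimality can imply a nontrivial loss bound for task $j$ only if $\epsilon\le c(j)$.

## 3 Why hiding a task is cheap

Suppose that the context is just a uniform label vector $y\in\{\pm1\}^m$.

**Hiding every task:** The prediction $(p^*_y+p^*_{-y})/2$ has excess at most one bit. Its logits are even functions of $y$, so they hide all $m$ tasks. The question is whether a single task can be hidden for much less.

**Hiding one task:** The obvious method averages the predictions over the two values of $y_j$. If the next word is a slightly noisy copy of $y$, this costs almost a full bit for each $j$. This language looks ideal for probing, since its true logits are linear in the labels.

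There is a cheaper method. A probe on $f$ sees logits, while cross-entropy charges for changing a logit in proportion to the probability of the word. A model can therefore cancel the correlation between $y_j$ and the logit of $w$ mostly on contexts where $w$ is unlikely. The correction turns out to be additive:
$$p^*_s(w)\ \longmapsto\ p^*_s(w)-\lambda_{j,w}\,y_j(s).$$
A word that depends strongly on many independent labels is unlikely in many contexts, which makes all of its corrections cheap. We will show that word $w$ contributes at most $P(w)$ bits to the total cost, however many tasks it depends on.

## 4 Limits for hidden features

### 4.1 Independent tasks

**Theorem 4.1 (One bit).** *For every language, all independent tasks, and all disjoint sets $J_1,\dots,J_n\subseteq[m]$,*
$$\sum_{i=1}^n c(J_i)\ \le\ p_L(\operatorname{supp}\mu)\cdot\log 2\ \le\ \log 2 .$$
*This remains true if all models must use a given $\Phi$ of rank $V$.*

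We note three consequences.

- At most $\log 2/\epsilon$ independent tasks can have a nontrivial guarantee over all $\epsilon$-optimal models.
- Split the tasks into $n$ groups in any way. For any excess above $1/n$ bits, one model hides an entire group.
- Take $p^*$ to be a teacher model. For any KL tolerance above $1/m$ bits, some student within that tolerance loses one of any $m$ independent concepts.

The proof treats each word separately. Let $X(s)$ be the probability of the word, and put
$$\psi(a,x)=x\log x-(x-a)\log(x-a).$$
Hiding group $J_i$ replaces $X$ by $X-S_i$, where $S_i$ is a linear combination of the labels in $J_i$, and costs at most $\mathbb E\,\psi(S_i,X)$. The main step, Lemma B.3, is
$$\sum_i\mathbb E\,\psi(S_i,X)\le\log 2\cdot\mathbb E X .$$
To prove it we condition on the sign of the largest $S_i$. When that sign is positive the other terms can gain a little, and when it is negative they must lose more.

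The bound is attained by the *quiz language*. Its contexts are uniform on $\{\pm1\}^m\times[N]$, with $\mu=p_L$ and an irrelevant last coordinate. The next word is $(j,y_j)$ with probability $\pi_j$, and a filler word otherwise.

**Proposition 4.2.** *In the quiz language, $c(j)=\pi_j\log 2$, and every $\epsilon$-optimal model has logistic loss at most $\epsilon/\pi_j$ on task $j$. So the possible vectors $(c(1),\dots,c(m))$ are exactly the nonnegative vectors with sum at most $\log 2$.*

The theorem also controls partial loss of a task.

**Corollary 4.3.** *Let $\mu=p_L$, and suppose that some event of probability $t>0$ is independent of the $m$ labels. For every $\epsilon>t\log 2/m$, some $\epsilon$-optimal model has logistic loss at least $t\log 2$ on one of the tasks.*

Such events exist for a fine grid of values of $t$ when contexts contain enough randomness unrelated to the labels. As the grid becomes fine, the best logistic loss that any language can guarantee on all $m$ tasks is exactly $\min\{m\epsilon,\log2\}$. The quiz language with $\pi_j=1/m$ achieves it.

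### 4.2 Arbitrary tasks and PMI features

Real tasks are correlated, unbalanced and noisy. For them the limit appears as a bound on dimension. Define the smoothed pointwise mutual information (PMI)
$$M_w(s)=\log\Big(\frac{p^*_s(w)}{P(w)}+\frac\epsilon2\Big),\qquad \bar M_w=M_w-\mathbb E_{p_L}M_w .$$
Let $g_k:\mathcal S\to\mathbb R^k$ list the top $k$ eigenfunctions of $C=\sum_wP(w)\,\bar M_w\otimes\bar M_w$ on $L^2(p_L)$. These features come from a weighted SVD of a PMI matrix, in the spirit of Levy and Goldberg (2014), and do not depend on the task.

As in Saunshi et al. (2021), let $\gamma(p_{\mathcal T})$ be the largest $\gamma$ with $p_L(s)\ge\gamma\,p_{\mathcal T}(s)$ for all $s$.

**Theorem 4.4.** *For every language, every $\epsilon>0$ and every task $\mathcal T$, there is an $\epsilon$-optimal softmax model whose features $f$ satisfy, in hinge loss,*
$$\ell_{\mathcal T}(g_k)\ \le\ \ell_{\mathcal T}(f)+\frac{4\log^2(e+2/\epsilon)}{\gamma(p_{\mathcal T})\,\epsilon\,(k+1)} .$$
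*Conversely, in some languages any fixed features need dimension $\Omega(1/\epsilon)$ to have this property with additive error $1/8$, even for tasks with $\gamma(p_{\mathcal T})=1$.*

Suppose that a theorem bounds the hinge loss of $f$ for all $\epsilon$-optimal models, under any assumptions on the language and the task. Then, up to a small constant error, the same bound holds for $\tilde O(1/(\gamma\epsilon))$ PMI features.

## 5 Extensions

### 5.1 Prompts

Let inputs $x\sim\mu$ carry independent labels. For each $u$ in a finite set of prompts, let $s(x,u)\in\mathcal S$ be the prompted context, and assume that these contexts are distinct. The probe may read the concatenation $(f(s(x,u)))_u$, and erasure costs are now defined for this concatenation.

**Theorem 5.1.** *Theorem 4.1 holds in this setting, with $\operatorname{supp}\mu$ replaced by the set of prompted contexts.*

So neither a separate prompt for each task nor an ensemble of prompts increases the budget.

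### 5.2 Probabilities and conditional mean features

Probes on the predictions $q_s$ are better protected. Let $I\le\log V$ be the mutual information between the context and the next word, and take $\mu=p_L$.

**Theorem 5.2.** *(a) For every language and all $m$ independent tasks, there are predictions $q$ with excess at most $3I/m$ such that one of the tasks has*
$$\ell_{\mathcal T}(q)\ge\frac{\ell(0)}{(1+\sqrt{2I/m})(1+2I/m)} .$$
*(b) For $m=nk$, there is a language with $V=n2^k$ and $I=k\log 2$ in which all $\epsilon$-optimal predictions have hinge loss at most $m\epsilon/I$ on each of $m$ independent tasks.*

The capacity of probabilities is therefore $\Theta(I/\epsilon)$. The same holds for conditional mean features when $\Phi$ has rank $V$, since they are then an injective linear image of $q_s$. The objective can thus protect a factor of order $\log V$ more tasks for conditional mean features than for $f$. This is the reverse of their empirical ranking in Saunshi et al. (2021).

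### 5.3 Narrow models

The models that hide tasks in Section 4 have width $V$. The next result addresses smaller widths, with $\mu=p_L$.

**Proposition 5.3.** *(a) Suppose that $p^*$ is a softmax model $(f,\Phi)$ of width $d$, with logit variance $\nu=\sum_wP(w)\operatorname{Var}_s(f(s)^\top\phi_w)$. For any balanced and pairwise uncorrelated labels, there are models of width $d+1$, one hiding each label, whose excesses sum to at most $2\nu$.*

*(b) For every $m$, there are $\Phi\in\mathbb R^{m\times4m}$, a language realized by $\Phi$, and $m$ independent tasks such that every $\epsilon$-optimal model using this $\Phi$ has hinge loss at most $150\epsilon$ on each task.*

By (a), a limit persists at small width when the logits are moderate. By (b), a restriction on the model can protect arbitrarily many tasks, which no restriction on the language alone can do.

## 6 Conclusions and future work

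Cross-entropy provides one bit of protection for the linear structure of hidden features, shared among all independent tasks. A theory in which these features solve many more than $1/\epsilon$ such tasks must use the architecture or the training algorithm.

Our results concern what the objective implies, and we do not claim that training finds the models constructed here. They also concern the convex losses used to fit probes, since equal class means do not exclude a halfspace with good 0–1 accuracy. Finding the analogous budget for 0–1 loss, and the exact budget at width $d<V$ with learned embeddings, are natural next steps.

## A Overview

Sections B.1–B.4 prove the results of the main text. They use three lemmas, proved in Section B.5, of which Lemma B.3 is the main inequality. Throughout,
$$D(a\|b)=a\log(a/b)-a+b\ \ge0,\qquad D(0\|b)=b.$$

## B Proofs

### B.1 Proofs for independent tasks

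**Proof of Theorems 4.1 and 5.1.** Theorem 4.1 is the case of a single empty prompt, so we prove Theorem 5.1. It suffices to use $\Phi=I_V$. For any other $\Phi$ of rank $V$, a fixed linear map turns logits into features that produce them, and linear maps preserve hiding.

We may assume $p^*>0$. Indeed, let $p^\eta=(1-\eta)p^*+\eta/V$, and let $H_\eta$ and $\mathcal E_\eta$ denote conditional entropy and excess in this language. Every model satisfies $(1-\eta)(\mathcal E_0+H_0)\le\mathcal E_\eta+H_\eta$, and $H_\eta\to H_0$. So the bound passes to the limit $\eta\to0$.

Work on $\operatorname{supp}\mu$. For each prompt $u$ and word $w$, set
$$X_{u,w}(x)=\frac{p_L(s(x,u))}{\mu(x)}\,p^*_{s(x,u)}(w).$$
Lemma B.2, applied to $X_{u,w}$ and $\operatorname{span}\{y_j:j\in J_i\}$, gives a variable $S_{i,u,w}$. Define model $i$ by
$$f_i(s(x,u))_w=\log\big(X_{u,w}(x)-S_{i,u,w}(x)\big),$$
and by $f_i(s)=\log p^*_s$ on all other contexts.

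By Lemma B.2, $\mathbb E_\mu[y_jf_i(s(x,u))]=0$ for all $u$ and all $j\in J_i$. By Lemma B.1 with $\kappa=p_L(s(x,u))/\mu(x)$, and then Lemma B.2,
$$\mathcal E(f_i)\le\sum_{u,w}\mathbb E_\mu D(X_{u,w}\|X_{u,w}-S_{i,u,w})=\sum_{u,w}\mathbb E_\mu\psi(S_{i,u,w},X_{u,w}).$$
For fixed $(u,w)$, the variables $S_{i,u,w}$ are independent and symmetric, because they are linear forms in disjoint sets of independent signs. Lemma B.3 now gives
$$\sum_i\mathcal E(f_i)\le\log 2\sum_{u,w}\mathbb E_\mu X_{u,w}=\log 2\sum_{x,u}p_L(s(x,u)).\qquad\square$$

**Proof of Proposition 4.2.** Let $\pi_j>0$. For any model, put $\Delta_j(s)=f(s)^\top(\phi_{(j,+)}-\phi_{(j,-)})$. Given that the word has index $j$, the model assigns probability $1/(1+e^{-y_j\Delta_j})$ to the correct sign. The chain rule for KL divergence gives
$$\mathcal E\ge\pi_j\,\mathbb E\log(1+e^{-y_j\Delta_j}).$$
Since $\Delta_j$ is a linear probe, this proves the loss bound, and also $c(j)\ge\pi_j\log 2$.

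For the reverse inequality, split the mass $\pi_j$ equally between $(j,+)$ and $(j,-)$, and mix in a vanishing amount of the uniform distribution. The logits are then independent of $y_j$, and the excess tends to $\pi_j\log 2$. This also covers $\pi_j=0$. The last claim follows from Theorem 4.1. $\square$

**Proof of Corollary 4.3.** Let $G$ be the event, and apply Theorem 4.1 with input distribution $p_L(\cdot\mid G)$. Some $j$ has cost at most $t\log 2/m$. So some $\epsilon$-optimal model has $\mathbb E[y_jf\mid G]=0$. Every probe then has loss at least $\log 2$ conditionally on $G$, and nonnegative loss elsewhere. $\square$

### B.2 Proof of Theorem 4.4

Put $\eta=\epsilon/2$, $L=\log(e+1/\eta)$ and $\gamma=\gamma(p_{\mathcal T})$, and let $\Delta=4L^2/(\gamma\epsilon(k+1))$. Unmarked expectations are over $p_L$.

*Trace bound.* The ratio $r=p^*_s(w)/P(w)$ has mean 1, and $\log^2$ is concave on $[e,\infty)$. Hence
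$$\operatorname{Var}M_w\le\mathbb E\log^2(1+r/\eta)\le\mathbb E\log^2(e+r/\eta)\le L^2 .$$
So $\operatorname{tr}C\le L^2$, and the $(k+1)$-st eigenvalue of $C$ is at most $L^2/(k+1)$.

*Dual certificate.* For any features $g$, linear programming duality gives
$$\ell_{\mathcal T}(g)=\max\big\{\mathbb E_{\mathcal T}\alpha:\ 0\le\alpha(s,y)\le1,\ \mathbb E_{\mathcal T}[\alpha y]=0,\ \mathbb E_{\mathcal T}[\alpha yg]=0\big\}.$$
Take an optimal $\alpha$ for $g_k$, and set
$$a_\pm(s)=\alpha(s,\pm1)\,p_{\mathcal T}(s,\pm1),\qquad z=\frac{a_+-a_-}{p_L},\qquad t=\mathbb E|z| .$$
Then $|z|\le1/\gamma$, and $z$ is orthogonal to the constants and to $g_k$.

Replacing both $a_\pm$ by $\min(a_+,a_-)$ gives a certificate that is feasible for all features and has value $\ell_{\mathcal T}(g_k)-t$. So if $t\le\Delta$, any $\epsilon$-optimal model will do. Assume now that $t>\Delta$.

*The model.* Let $\delta_w=\mathbb E[zM_w]$. Since $\mathbb Ez^2\le t/\gamma$,
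$$\sum_wP(w)\delta_w^2=\langle z,Cz\rangle\le\frac{L^2t}{\gamma(k+1)} .$$
Take $\Phi=I_V$ and
$$f(s)_w=\log\big(p^*_s(w)+\eta P(w)\big)+h_w(s),\qquad h_w(s)=-\frac{2|\delta_w|}t\,\mathbf 1\{z(s)\delta_w>0\}.$$
The positive and negative parts of $z$ each have mean $t/2$. So $\mathbb E[zh_w]=-\delta_w$ and $\mathbb E[zf]=0$. Thus $\alpha$ is feasible for $f$, and $\ell_{\mathcal T}(f)\ge\ell_{\mathcal T}(g_k)$.

For $h\le0$ and $a\ge0$,
$$D\big(p\,\|\,(p+a)e^h\big)\le a+p(e^h-1-h)\le a+ph^2/2. \tag{1}$$
Lemma B.1 therefore gives
$$\mathcal E\le\eta+\frac2{t^2}\sum_wP(w)\delta_w^2\le\eta+\frac{2L^2}{\gamma t(k+1)}\le\epsilon .$$

*Converse.* Take the quiz language with $m=\lfloor\log 2/(8\epsilon)\rfloor$ and $\pi_j=1/m$. We have $(1-u/(2\log2))_+\le\log(1+e^{-u})/\log 2$. So by Proposition 4.2, all $\epsilon$-optimal models have hinge loss at most $1/8$ on each task.

Suppose that $k\le m$ fixed features have hinge loss at most $1/4$ on each task. Their $m$ predicted labels each err with probability at most $1/4$, so by Fano's inequality their joint entropy is $\Omega(m)$. But $m$ halfspaces in $\mathbb R^k$ produce at most $(em/k)^k$ sign patterns. Hence $k=\Omega(m)$. $\square$

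### B.3 Proof of Theorem 5.2

(a) Independence gives $\sum_jI(y_j;w)\le I$, as in the standard bound for random access codes (Ambainis et al., 2002). Choose $y=y_j$ with $I(y;w)\le I/m$. Put $\xi_w=\mathbb E[y\mid w]$, $x_w=|\xi_w|$ and $\chi=\sum_wP(w)x_w^2$. Pinsker's inequality gives $\chi\le2I/m$. Define
$$Q_s(w)=\begin{cases}p^*_s(w)/(1+x_w)^2&\text{if }y(s)\xi_w>0,\\ p^*_s(w)+P(w)x_w^2/(1+x_w)&\text{otherwise,}\end{cases}$$
and let $Z_s=\sum_wQ_s(w)$ and $q_s=Q_s/Z_s$.

Since $\mathbb E[p^*_s(w)\mid y]=P(w)(1+y\xi_w)$, both class means of $Q_s(w)$ equal $P(w)/(1+x_w)$. Hence $\mathbb E[Zyq]=0$ and $\mathbb E[Zy]=0$. Also $Z\le1+\chi$ and $\mathbb EZ\ge1/(1+\sqrt\chi)$. Jensen's inequality with weights $Z$ shows that every probe has loss at least $\ell(0)\,\mathbb EZ/(1+\chi)$, which gives the stated bound.

Finally, Lemma B.1 and $D(p\|p+a)\le a$ give
$$\mathcal E\le\sum_wP(w)\Big[(1+x_w)\log(1+x_w)-\frac{x_w}{1+x_w}\Big]\le\frac32\chi\le\frac{3I}m .$$

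(b) Let the context be a uniform $y\in\{\pm1\}^m$, split into $n$ blocks of $k$ labels. The next word names a uniformly random block and lists its labels. Let $v(w)$ be the value that $w$ lists for label $j$, or $0$ if $w$ names another block. With $u=y_jv$, the variational formula for KL divergence gives
$$\mathrm{KL}(p^*_s\|q_s)\ge\mathbb E_{p^*_s}\log(1+u)-\log\mathbb E_{q_s}(1+u)\ge\frac{\log2}n-y_j\,v^\top q_s .$$
So the probe $nv/\log 2$ has hinge loss at most $n\epsilon/\log 2=m\epsilon/I$. $\square$

### B.4 Proof of Proposition 5.3

(a) For a label $y$, let $a=\mathbb E[yf]$ and $\delta_w=a^\top\phi_w$. The features $(f-ya,\,1)$ hide $y$. With embeddings $(\phi_w,-|\delta_w|)$, the logit of $w$ changes by $-y\delta_w-|\delta_w|\in[-2|\delta_w|,0]$. By (1) and Lemma B.1, the excess is at most $2\sum_wP(w)\delta_w^2$. Sum over the labels and apply Bessel's inequality for each $w$.

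(b) Contexts are uniform $y\in\{\pm1\}^m$. For each $j\in[m]$ and $b=\pm1$ there is a word $(j,b)$ with embedding $be_j$, and a *twin* with embedding $(1-1/R)be_j$. The true features are $Ry$, where $R$ is large.

Let $K(\theta)$ be the KL divergence incurred by features $\theta$ at context $y$. We claim that $y_j\theta_j\le R/4$ implies $K(\theta)\ge1/50$.

- If $\|\theta\|_\infty\le R/2$, the twins receive mass at least $1/(1+e^{1/2})>0.37$. Their true mass tends to $1/(1+e)<0.27$ as $R\to\infty$. Pinsker's inequality gives the claim.
- Otherwise $(j,y_j)$ receives probability at most $e^{-R/4}$, while its true probability is at least $1/(4m)$. So $K(\theta)\ge R/(16m)-\log(4m)$, which exceeds $1/50$ for large $R$.

The function $K$ is convex and vanishes at $Ry$. So whenever $y_j\theta_j\le R/4$,
$$K(\theta)\ge\frac1{50}\cdot\frac{R-y_j\theta_j}{3R/4}.$$
It follows that $(1-4y_j\theta_j/R)_+\le150\,K(\theta)$ for all $\theta$. Now average over $y$. $\square$

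### B.5 Proofs for supporting lemmas

The first two lemmas are standard facts about information projections.

**Lemma B.1.** *For a distribution $p$, a number $\kappa>0$ and a nonnegative vector $Q$ with sum $Z>0$,*
$$\kappa\,\mathrm{KL}(p\|Q/Z)\le\sum_wD(\kappa p(w)\|Q(w)).$$

*Proof.* The right side equals the left side plus $D(\kappa\|Z)$. $\square$

**Lemma B.2.** *Let $X>0$ be a random variable on a finite probability space with full support, and let $\mathcal H$ be a linear space of mean-zero variables. There is $S\in\mathcal H$ with $S<X$ such that*
$$\mathbb E[h\log(X-S)]=0\ \text{ for all }h\in\mathcal H,\qquad \mathbb ED(X\|X-S)=\mathbb E\psi(S,X).$$

*Proof.* The set $\{S\in\mathcal H:S\le X\}$ is compact, since its members have mean zero and are bounded above. Let $S$ maximize $\mathbb E\psi(S,X)$ on it. If $S=X$ at some point, then replacing $S$ by $(1-t)S$ gains order $t\log(1/t)$ there and loses $O(t)$ elsewhere. So $S<X$, and the first-order condition is the first claim. Finally,
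$$D(X\|X-S)=\psi(S,X)-S\log(X-S)-S,$$
and the last two terms have mean zero. $\square$

**Lemma B.3 (Main inequality).** *Let $S_1,\dots,S_n$ be independent symmetric random variables on a finite probability space. Let $X>0$ be any random variable on that space with $X>S_i$ for all $i$. Then*
$$\sum_i\mathbb E\,\psi(S_i,X)\le\log 2\cdot\mathbb EX .$$

*Proof.* Condition on $(|S_1|,\dots,|S_n|)$. Since $\psi(0,x)=0$, we may discard the variables that vanish and assume that some remain. Then $S_i=\lambda_ib_i$, with constants $\lambda_i>0$ and independent uniform signs $b_i$.

We have $\psi(ca,cx)=c\,\psi(a,x)+ca\log c$ and $\mathbb ES_i=0$. So we may rescale and reorder to get $1=\lambda_1\ge\lambda_i$. Put
$$\sigma^2=\sum_{i\ge2}\lambda_i^2,\qquad H=\sum_i\psi(S_i,X)-X\log 2 .$$
We will prove
$$\mathbb E[H\mid b_1=1]\le\min\Big\{\frac{\sigma^2}{16},\frac18\Big\},\qquad \mathbb E[H\mid b_1=-1]\le-\frac{\sigma^2\log2}{8+\sigma^2}. \tag{2}$$
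These imply $\mathbb EH\le0$, because $\log 2/10>1/16$ handles $\sigma^2\le2$ and $\log 2/5>1/8$ handles $\sigma^2\ge2$.

**The case $b_1=1$.** Here $X>1$ and $\psi(1,X)=X\,h(1/X)$, where $h$ is the binary entropy. From $h(p)\le\log 2-2(p-\frac12)^2$ we get
$$\psi(1,X)-X\log 2\le2-\frac X2-\frac2X .$$
For $|a|\le1$, Taylor's formula gives
$$\psi(a,X)=a(1+\log X)-\frac{a^2}X\int_0^1\frac{1-u}{1-ua/X}\,du\ \le\ a(1+\log X)-\frac{3a^2}{8X},$$
because the integral is at least $\int_0^1\frac{1-u}{1+u}\,du=2\log 2-1>\frac38$.

Let $T=\sum_{i\ge2}S_i$ and $\rho=\sqrt{4+3\sigma^2/4}$, and write $X=\rho e^v$. Adding the bounds and using $\cosh v\ge1+v^2/2$,
$$H\le T(1+\log\rho)+Tv+2-\rho\cosh v\le T(1+\log\rho)+2-\rho+\frac{T^2}{2\rho}.$$
Given $b_1$, the variable $T$ has mean zero and variance $\sigma^2=\frac43(\rho^2-4)$. Hence
$$\mathbb E[H\mid b_1=1]\le\frac{(\rho-2)(4-\rho)}{3\rho}=\frac{6-\rho-8/\rho}3 .$$
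This is at most $(6-4\sqrt2)/3<1/8$. It is also at most $(\rho-2)/3\le\sigma^2/16$.

**The case $b_1=-1$.** All expectations below are conditional on this event. Define
$$A_x=\log(2+2/x),\qquad R_x=\sum_{i\ge2}\log(1-S_i/x)\quad\text{for }x\ge X,$$
and fix a constant $N\ge1$ with $N\ge X$ everywhere. Since $\partial_x\psi(a,x)=-\log(1-a/x)$ and $\psi(-1,0)=0$,
$$\psi(-1,X)-X\log2=-\int_0^XA_x\,dx,\qquad \sum_{i\ge2}\psi(S_i,X)=\sum_{i\ge2}\psi(S_i,N)+\int_X^NR_x\,dx .$$
The function $\psi(\cdot,N)$ is concave and vanishes at $0$, so $\mathbb E\psi(S_i,N)\le0$. Therefore
$$\mathbb EH\le\int_0^N\Big(\mathbb E\big[\mathbf 1\{X\le x\}(A_x+R_x)\big]-A_x\Big)\,dx. \tag{3}$$

Fix $x$, and write $A=A_x$ and $K=\log\max\{2,1+1/x\}\le A$. The map $r\mapsto r-r^2/(4K)$ increases from $0$ to $K$ on $[0,2K]$. So we can choose $r_i\in[0,2K]$ with
$$r_i-\frac{r_i^2}{4K}=\log(1+\lambda_i/x).$$
We claim that
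$$1-S_i/x\le\exp\Big(-b_ir_i-\frac{r_i^2}{4K}\Big). \tag{4}$$
For $b_i=-1$ this is an equality. For $b_i=1$ it is equivalent to $\cosh r_i\ge e^{r_i^2/(4K)}$. The ratio $(\log\cosh r)/r^2$ is decreasing, so it suffices to check $r=2K$. There, $\cosh2K\ge e^{2K}/2\ge e^K$ because $e^K\ge2$.

Let $\xi=\sum_{i\ge2}b_ir_i$ and $\beta=\sum_{i\ge2}r_i^2/(4K)$, so that $\mathbb E\xi=0$ and $\mathbb E\xi^2=4K\beta$. By (4),
$$\mathbf 1\{X\le x\}(A+R_x)\le(A-\beta-\xi)_+ .$$
Apply $u_+\le(u+c)^2/(4c)$, the quadratic majorant behind the bound of Scarf (1958), with $c=A+\beta$. The integrand in (3) is then at most
$$\frac{A^2+K\beta}{A+\beta}-A=-\frac{\beta\,(A-K)}{A+\beta}\le0 .$$

For $x\le1$ we have $K=\log(1+1/x)$, so $A-K=\log 2$ and $A\le2K$. Concavity of the logarithm gives $r_i\ge\log(1+\lambda_i/x)\ge\lambda_iK$, and so $\beta\ge K\sigma^2/4$. Thus the integrand in (3) is at most $-\sigma^2\log 2/(8+\sigma^2)$ on $(0,1]$, and it is nonpositive elsewhere. This proves the second half of (2), and the lemma follows. $\square$
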